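# Finite Memory is Sufficient for Asymptotic Optimality of Index Policies in Average-Reward Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whittle's index scores each arm of a restless bandit without reference to the budget or to the other arms. His conjecture that activating the top-scoring arms is asymptotically optimal is false, and the known guarantees require indexability and a global attractor property. We construct a finite-memory index, again computed from one arm alone, for which the conjectured conclusion holds without either hypothesis. For $N$ heterogeneous arms satisfying a unichain and aperiodicity assumption, its optimality gap is $O(1/\sqrt N)$, uniformly in the budget, in discrete and in continuous time. We also show that no budget-independent priority rule without memory has this property. The proof adapts the expanding focus sets of Hong, Xie, Chen, and Wang from sets of arms to sets of bids.

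**Keywords:** restless bandits; index policies; Whittle's conjecture; asymptotic optimality

## 1. Introduction

In a restless bandit (RB) problem [16], a controller manages $N$ Markov decision processes (MDPs), called arms. In every period it must activate exactly $M$ of them. Active and passive arms alike earn rewards and change state, and the aim is a large long-run average reward. See [11] for a survey.

Exact optimization is PSPACE-hard [12], so one asks for *asymptotic optimality*: the loss per arm against the optimum, called the *optimality gap*, should vanish as $N$ grows. The classical candidate is Whittle's index policy, in which each arm reports a number and the $M$ highest reports are activated. An arm's index is computed from that arm alone. It does not involve $N$, $M$, or the other arms, so nothing has to be recomputed when these change. Verloop [14, Definition 4.5] calls such a priority rule *robust*.

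Whittle conjectured that his policy is asymptotically optimal. Two things go wrong. First, his index exists only for *indexable* arms. Second, Weber and Weiss [15] disproved the conjecture even for indexable arms. They proved it under a global attractor property (GAP) of the mean-field dynamics, which is hard to check and can fail often. In one family of sparse random instances studied in [8], about a fifth violate it.

Later work removed both hypotheses by giving up robustness. Verloop's priority policies [14] need no indexability, and the focus-set policies of Hong, Xie, Chen, and Wang [8] need no GAP either. Both are built from the solution of a linear program (LP) that involves the budget and the whole population. To our knowledge, the following question has remained open: *Is there an index, computed from a single arm alone, whose index policy is asymptotically optimal for every budget and every population, without indexability or GAP?*

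### 1.1. Our contributions

**Answer to the question.** The answer is yes if the index may use a finite memory of the arm's own past, and no otherwise.

- Our *sticky index* has optimality gap $O(\sqrt{\min\{M,N-M\}}/N)$ for heterogeneous arms, under a unichain and aperiodicity assumption (Theorem 1).
- In continuous time, the setting of [15, 14], it has gap $O(1/\sqrt N)$ under a unichain assumption alone (Theorem 3).
- For one four-state arm, every budget-independent priority rule that ignores the past has a nonvanishing gap at one of two budgets (Theorem 2).

**Policy design.** An arm bids for activation according to a policy that is optimal over some interval of activation prices. When it receives the action it did not want, its index sticks at the current value for a long random time. It then adopts the policy of one of the two adjacent price intervals. Ties between arms are broken in a fixed order.

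**Proof techniques.** The key idea of [8] is to protect a subset of arms from the budget constraint, let it settle, and use the resulting slack to protect a larger subset. A robust index knows neither the budget nor the right single-armed policy, so we apply this idea to sets of *bids*. A meta-theorem shows that the set of bids sure to win and the set of bids sure to lose both expand until they nearly meet. Its main hypothesis is a single-armed *no-overshoot* condition, which the sticky index is designed to satisfy.

### 1.2. Paper organization

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 states the results. Section 5 contains the meta-theorem. Sections 6 and 7 prove Theorems 1 and 2, and Section 8 concludes. Appendix A treats continuous time.

## 2. Related work

**Related work on index and priority policies.** Verloop [14] extends the theorem of [15] to several arm classes and to nonindexable arms, still under GAP. She observes that for nonindexable arms her family of policies may have no robust member. Gast, Gaujal, and Yan [3, 4] prove exponentially small gaps under a uniform version of GAP and non-degeneracy. The Lagrangian index [1] depends on the system's optimal multiplier and is analyzed under GAP. Zamir and Hou [18] extend Whittle's index to arms with individual constraints while keeping it robust. Their guarantee also assumes a global attractor.

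**Related work on removing GAP.** Gaps of order $1/\sqrt N$ without GAP were obtained in [7], using a synchronization assumption in discrete time, and in [8], assuming only that one optimal single-armed policy is an aperiodic unichain. Zhang, Hong, and Wang [19] extend [8] to heterogeneous arms and several constraints. The papers [17, 6] prove $o(1)$ gaps under weaker conditions, and [5] uses model predictive control. All these policies solve an optimization problem in which the budget appears.

**Related work on better optimality gap orders.** Under non-degeneracy and local stability, the policies of [9, 10] have gaps $O(e^{-cN})$ and $O(1/N)$, respectively. They too start from the LP solution. We do not improve these rates. Our result is that the general rate $1/\sqrt N$ is attainable by a robust index.

**Ideas that we borrow.** Expanding focus sets and the fixed order of arms come from [8]. Tracking the expected *future* budget use of a protected set appears in [19]. Our index values are the critical prices that underlie Whittle's index and Niño-Mora's marginal productivity indices [16, 11]. Brown and Smith [2] break ties in finite-horizon problems by assigning different deterministic policies to identical arms, and our arms end up in a similar assignment. The waiting mechanism, the no-overshoot condition, and the expansion over bids are, to our knowledge, new.

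## 3. Problem setup

### 3.1. Restless bandit problem

Arm $i\in[N]=\{1,\dots,N\}$ has a finite state space $\mathbb S_i$, actions $\{0,1\}$, a transition kernel $P_i$, and rewards $|r_i(s,a)|\le r_{\max}$. We call $i$ the arm's *ID*. Given the current states $S_t(i)$ and actions $A_t(i)$, the arms move independently. A policy must satisfy $\sum_iA_t(i)=M$ at all times, where $1\le M\le N-1$. We set $m=\min\{M,N-M\}$.

For a given policy and initial condition, let
$$R_T=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i\in[N]}\mathbb E\,r_i(S_t(i),A_t(i)),\qquad R^-=\liminf_{T\to\infty}R_T.$$
Let $R^*$ be the supremum of $R^-$ over all policies, including centralized and history-dependent ones. The optimality gap is $R^*-R^-$.

### 3.2. Index rules

**Definition 1.** A *finite-memory index rule* assigns to a single-armed MDP, using no other information:

- a finite set of memory values, called *modes*;
- a real index $\nu(z)$ for each *augmented state* $z=(s,\text{mode})$;
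- a distribution of the next mode for each augmented state and each action received.

The associated *index policy* activates the $M$ arms with the largest indices, breaking ties in favor of smaller IDs.

Modes are updated with independent private randomness. We write $Z_t(i)$ for the augmented state of arm $i$ and $Q_i(z,a,z')$ for its transition kernel.

### 3.3. LP relaxation

Let $\mathcal Y_i$ be the polytope of probability distributions $y$ on $\mathbb S_i\times\{0,1\}$ with $\sum_ay(s',a)=\sum_{s,a}y(s,a)P_i(s,a,s')$ for all $s'$. For $d\in[0,1]$, define
$$\varphi_i(d)=\max\Big\{\sum_{s,a}r_i(s,a)y(s,a):\ y\in\mathcal Y_i,\ \sum_sy(s,1)=d\Big\}.$$
This function is concave and piecewise linear. Whittle's relaxation is
$$R^{\rm rel}=\frac1N\max\Big\{\sum_i\varphi_i(\alpha_i):\ \alpha\in[0,1]^N,\ \sum_i\alpha_i=M\Big\}.\tag{1}$$
Limit points of the expected state-action frequencies of any policy are feasible for it, so $R^*\le R^{\rm rel}$.

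### 3.4. Optimal single-armed policies

We drop the subscript $i$ when discussing one arm. Let $0=d_0<d_1<\dots<d_K=1$ be the endpoints of the maximal linear pieces of $\varphi$. Let $\lambda_k$ be the slope on $[d_{k-1},d_k]$, so that $\lambda_1>\dots>\lambda_K$. If activation has a price between $\lambda_{k+1}$ and $\lambda_k$, then $d_k$ is an optimal activation frequency.

**Assumption 1 (Unichain and aperiodicity).** For each arm and each $k\in\{0,\dots,K\}$, some policy $\pi_k:\mathbb S\to\{0,1\}$ induces an aperiodic unichain with activation frequency $d_k$ and average reward $\varphi(d_k)$. Moreover, $\pi_0\equiv0$ and $\pi_K\equiv1$.

This holds under the standard assumption that every deterministic stationary policy induces an aperiodic unichain. Indeed, $(d_k,\varphi(d_k))$ is a vertex of a linear image of $\mathcal Y$, so it is the image of a vertex of $\mathcal Y$. In a unichain MDP, every vertex of $\mathcal Y$ is the stationary distribution of a deterministic policy [13, Section 8.8]. The frequencies $0$ and $1$ are attained only by the stationary distributions of the two constant policies.

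Let $\Delta=\min_k(d_k-d_{k-1})$, so that $K\le1/\Delta$. Let $\tau$ be the least positive integer such that, for every $k$, any two rows of $P_{\pi_k}^\tau$ are within total variation distance $1/2$. For the population, put $\Delta_*=\min_i\Delta_i$ and $\tau_*=\max_i\tau_i$. Our $O(\cdot)$ notation treats $r_{\max},\tau_*,\Delta_*$ as constants, as they are when the arms come from finitely many types.

### 3.5. Additional notation

We write $Qf(z,a)=\sum_{z'}Q(z,a,z')f(z')$, $\operatorname{sp}(f)=\max f-\min f$, and $x^+=\max\{x,0\}$.

We use Dobrushin's contraction bound. If any two rows of $G^\ell$ are within total variation distance $1/2$, then the stochastic matrix $G$ has a unique stationary distribution $\mu$, and
$$\|G^nf-\mu f\|_\infty\le\operatorname{sp}(G^nf)\le2^{-\lfloor n/\ell\rfloor}\operatorname{sp}(f).\tag{2}$$

## 4. Main results: policy and optimality guarantees

### 4.1. Algorithmic idea

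Think of an index as a bid and of the $M$th highest bid as a price. At a constant price $\lambda\in(\lambda_{k+1},\lambda_k)$, an arm should follow $\pi_k$, and then it outbids $\lambda$ with probability $d_k$. But the price moves. Under Whittle's index, an activation won at a low price can push an arm into states where it bids high. Its later demand at price $\lambda$ may then exceed $d_k$, and such overshoots can sustain an oscillation.

We want an index with the following property: *as long as all of an arm's bids above $\lambda$ win, no treatment of its lower bids can raise its probability of outbidding $\lambda$ above $d_k$, apart from a decaying transient.* We also want the mirror property for losing bids. A set of high bids that keep winning then has a demand bounded by its equilibrium value. If that value is below $M$, the slack guarantees that a larger set of bids wins.

### 4.2. Sticky index

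Let $L=\lceil8\tau/\Delta\rceil$, computed from the arm's own parameters. The arm has *following modes* $\mathsf F_0,\dots,\mathsf F_K$ and *waiting modes* $\mathsf W_k(\ell)$ for $1\le k\le K$ and $0\le\ell\le L$.

**Algorithm 1 (Sticky index).** In state $s$, the arm reports the index below, receives an action $A$, and updates its mode.

| Current mode | Index | Next mode |
|---|---|---|
| $\mathsf F_k$, with $\pi_k(s)=1$ | $\lambda_k$ | $\mathsf F_k$ if $A=1$; $\mathsf W_k(L)$ if $A=0$ |
| $\mathsf F_k$, with $\pi_k(s)=0$ | $\lambda_{k+1}$ | $\mathsf F_k$ if $A=0$; $\mathsf W_{k+1}(L)$ if $A=1$ |
| $\mathsf W_k(\ell)$, with $\ell\ge1$ | $\lambda_k$ | $\mathsf W_k(\ell-1)$ |
| $\mathsf W_k(0)$ | $\lambda_k$ | $\mathsf W_k(0)$ with probability $1-1/L$; otherwise $\mathsf F_k$ if $A=1$ and $\mathsf F_{k-1}$ if $A=0$ |

The index is well defined because $\pi_0\equiv0$ and $\pi_K\equiv1$. The wait has two parts, and the proof uses both. The countdown outlasts the mixing of $\pi_k$, so nothing is gained by interrupting an arm at a well-chosen state. The geometric part spreads out the return time, so returning arms cannot synchronize.

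**Theorem 1 (Optimality gap of the sticky index policy).** *Let every arm satisfy Assumption 1. Under the sticky index policy, for all $N$, $M$, $T$, and all initial states and modes,*
$$R^{\rm rel}-R_T\le C\Big(\frac{\sqrt m}{N}+\frac1T\Big),\qquad\text{and hence}\qquad R^*-R^-\le\frac{C\sqrt m}{N}\le\frac{C}{\sqrt N}.\tag{3}$$
*Here $H=\lceil225\tau_*/\Delta_*^2\rceil$ and*
$$C=400\,r_{\max}H^2\Delta_*^{-3}\ln(64H/\Delta_*).\tag{4}$$

**Remark 1.** The initial modes are arbitrary. If the budget changes, or arms join or leave, then (3) holds from that moment for the new system, although no arm is told of the change. The numbering of the arms is also arbitrary, so any fixed tie-breaking order works.

**Remark 2.** No policy can improve the order $1/\sqrt N$ relative to $R^{\rm rel}$ in general. Take states that are independent fair bits, $r(s,a)=sa$, and $M=N/2$. Then $R^{\rm rel}=1/2$, whereas $R^*=\mathbb E\min\{\mathrm{Bin}(N,\tfrac12),N/2\}/N=1/2-\Theta(1/\sqrt N)$.

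### 4.3. Necessity of memory

A *history-free priority rule* is a random sequence of total orders on the pairs $(i,s)$, one order per period, independent of the randomness driving the arms. Its law may depend on $N$ and on all the arms' models, but not on $M$. At time $t$ it activates the $M$ arms whose pairs $(i,S_t(i))$ come first. This class includes every budget-independent index that is a function of the current state, the ID, and the time, with fixed or uniformly random tie-breaking.

**Theorem 2 (Memory is necessary).** *There is a four-state arm, with all transition probabilities positive, that has the following property. For $N$ copies of it, with $16\mid N$, every history-free priority rule has optimality gap at least $1/32-O(1/\sqrt N)$ for one of the budgets $5N/16$ and $11N/16$, whatever the initial states.*

This arm is nonindexable, so the theorem sharpens Verloop's observation quoted in Section 2.

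### 4.4. Connection with existing policies

The ID policy of [8] can itself be written as an index policy. Arm $i$ reports $(2\hat A_t(i)-1)(N+1-i)$, where $\hat A_t(i)$ is its ideal action. That action is sampled from the LP solution for the given budget, so this index is not robust. Under the sticky index, arms find the appropriate single-armed policy from their own wins and losses.

Because we serve all budgets at once, Assumption 1 concerns all the policies $\pi_k$. The assumption in [8] concerns only one policy.

### 4.5. Alternative formulations

**Inequality budget constraint.** Suppose that *at most* $M$ arms may be active. Add $M$ one-state arms with zero reward, and give them the smallest IDs. Their index is always $0$, and they do not change $\tau_*$ or $\Delta_*$. Theorem 1 for the enlarged system shows that activating the highest strictly positive sticky indices, up to $M$ of them, has gap at most $C\sqrt M/N$.

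**Continuous time.** Let arm $i$ have transition rates $q_i(s,a,s')$ and reward rates $r_i$, with exactly $M$ arms active at every instant. Choose $\Lambda_i>0$ at least twice the arm's largest total jump rate. The arm then moves according to $P_i=I+q_i/\Lambda_i$ at the rings of a Poisson clock of rate $\Lambda_i$. It can simulate privately the rings that leave its state unchanged. Run Algorithm 1 for $P_i$, updating the mode at each ring with the action in force just before the ring.

**Theorem 3 (Continuous time).** *Suppose that the uniformized arms satisfy Assumption 1. Since $P_i(s,a,s)\ge1/2$, it suffices that all deterministic stationary policies be unichain. Then the sticky index policy has optimality gap at most $C'/\sqrt N$ for every budget and initial condition. The constant $C'$ depends only on $r_{\max}$, $\tau_*$, $\Delta_*$, $\min_i\Lambda_i$, and $\max_i\Lambda_i$.*

## 5. A meta-theorem for index rules and its proof

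### 5.1. Meta-theorem

Consider any finite-memory index rule of the form $\nu(z)=\lambda_{\kappa(z)}$, where $\kappa(z)\in\{1,\dots,K\}$. For $k\in\{0,\dots,K\}$, let
$$\sigma_k(z)=\mathbf 1\{\kappa(z)\le k\},\qquad Q_k(z,z')=Q(z,\sigma_k(z),z').$$
Thus $Q_k$ describes an arm whose bids $\lambda_1,\dots,\lambda_k$ always win and whose other bids always lose. Fix a positive integer $H$ and put $\varepsilon_n=2^{-\lfloor n/H\rfloor}$.

**Condition 1 (Settling).** For every $k$, any two rows of $Q_k^H$ are within total variation distance $1/2$. Under the stationary distribution of $Q_k$, the action $\sigma_k(z)$ has mean $d_k$ and the reward $r(s,\sigma_k(z))$ has mean $\varphi(d_k)$.

For the second condition, set $V^k_0=U^k_0=\sigma_k$ and
$$V^k_{n+1}(z)=\max_{a\ge\sigma_k(z)}QV^k_n(z,a),\qquad U^k_{n+1}(z)=\min_{a\le\sigma_k(z)}QU^k_n(z,a).\tag{5}$$
Here $V_n^k$ is the largest probability of a bid of at least $\lambda_k$ after $n$ steps, when such bids always win and an adaptive adversary decides the others. The function $U_n^k$ is its mirror image.

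**Condition 2 (No overshoot).** For all $k$ and $n$, we have $V^k_n\le d_k+\varepsilon_n$ and $U^k_n\ge d_k-\varepsilon_n$.

Since $U^k_n\le Q_k^n\sigma_k\le V^k_n$, Condition 2 gives
$$|V^k_n-d_k|\le\varepsilon_n,\qquad|U^k_n-d_k|\le\varepsilon_n.\tag{6}$$

**Theorem 4 (Meta-theorem).** *If every arm satisfies Conditions 1 and 2 with the same $H$, then the index policy satisfies (3), with $C$ given by (4).*

### 5.2. Focus sets of bids

Call a pair $(i,k)$ with $1\le k\le K_i$ a *bid*. At time $t$, arm $i$ *places* the bid $(i,\kappa_i(Z_t(i)))$. Rank all $J=\sum_iK_i$ bids by decreasing $\lambda_{i,k}$, with ties in order of ID. The index policy accepts the $M$ placed bids that come first.

For $0\le j\le J$, the bids of arm $i$ among the first $j$ are $(i,1),\dots,(i,k_i(j))$, for some $k_i(j)\ge0$ that is nondecreasing in $j$. Define the actual and equilibrium demands of the first $j$ bids by
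$$B_t(j)=\sum_i\sigma_{i,k_i(j)}(Z_t(i)),\qquad D(j)=\sum_id_{i,k_i(j)}.$$
Both equal $0$ at $j=0$ and $N$ at $j=J$. The increments of $B_t$ lie in $\{0,1\}$, and those of $D$ lie in $[\Delta_*,1]$. By the definition of the policy,
$$\begin{aligned}B_t(j)\le M&\ \Longrightarrow\ A_t(i)\ge\sigma_{i,k_i(j)}(Z_t(i))\quad\text{for all }i,\\ B_t(j)\ge M&\ \Longrightarrow\ A_t(i)\le\sigma_{i,k_i(j)}(Z_t(i))\quad\text{for all }i.\end{aligned}\tag{7}$$
In the first case, the first $j$ bids form a *winning focus set*. In the second, the remaining bids form a *losing focus set*.

Let $j^*$ be the rank with $D(j^*)\le M<D(j^*+1)$. The next lemma is proved by expanding both focus sets toward $j^*$.

**Lemma 1 (Expansion of the focus sets).** *Let $\eta=\Delta_*/(16H)$ and $\omega=32H\sqrt m/\Delta_*^3$. Under Condition 2, for all $t\ge0$ and $x\ge\max\{\omega,\,J(1+\eta)^{-t}\}$,*
$$\mathbb P\big(|B_t(j^*)-M|>x+2\big)\le\frac4\eta\,e^{-x/\omega}.$$

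### 5.3. Proof of Theorem 4

Write $k_i^*=k_i(j^*)$, $\sigma_i^*=\sigma_{i,k_i^*}$, and $g_i=\varphi_i(d_{i,k_i^*})$.

**Bounding the relaxation.** Let $(i_0,k_0)$ be the bid of rank $j^*+1$, and let $\lambda^*=\lambda_{i_0,k_0}$. For every arm, $\lambda_{i,k}\ge\lambda^*$ when $k\le k_i^*$, and $\lambda_{i,k}\le\lambda^*$ otherwise. Hence $\varphi_i(d)\le g_i+\lambda^*(d-d_{i,k_i^*})$ for all $d$, and (1) gives
$$NR^{\rm rel}\le\sum_ig_i+\lambda^*\big(M-D(j^*)\big)\le\sum_ig_i+2r_{\max}.\tag{8}$$
For the last step, note that $0\le M-D(j^*)<d_{i_0,k_0}-d_{i_0,k_0-1}$. The term with $\lambda^*$ is therefore at most $|\varphi_{i_0}(d_{i_0,k_0})-\varphi_{i_0}(d_{i_0,k_0-1})|$.

**Charging the loss to mismatched actions.** Let $\rho_i(z)=r_i(s,\sigma_i^*(z))$ and $h_i=\sum_{n\ge0}(Q_{i,k_i^*}^n\rho_i-g_i)$. By Condition 1 and (2), the series converges, $\operatorname{sp}(h_i)\le4r_{\max}H$, and $\rho_i+Q_{i,k_i^*}h_i-h_i=g_i$. Therefore, for either action $a$,
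$$r_i(s,a)+Q_ih_i(z,a)-h_i(z)\ge g_i-6r_{\max}H\,\mathbf 1\{a\ne\sigma_i^*(z)\}.\tag{9}$$
By (7), exactly $|B_t(j^*)-M|$ arms have $A_t(i)\ne\sigma_i^*(Z_t(i))$. Sum (9) over arms and times, take expectations, and use (8):
$$R^{\rm rel}-R_T\le\frac{2r_{\max}}N+\frac{4r_{\max}H}T+\frac{6r_{\max}H}{NT}\sum_{t=0}^{T-1}\mathbb E|B_t(j^*)-M|.\tag{10}$$

**Counting mismatched actions.** Integrate the tail bound of Lemma 1 from $x_0=\max\{\omega\ln(4/\eta),\,J(1+\eta)^{-t}\}$. Since $\omega\ge32$ and $\ln(4/\eta)>4$,
$$\mathbb E|B_t(j^*)-M|\le x_0+2+\omega\le2\omega\ln(4/\eta)+J(1+\eta)^{-t}.$$
We have $J\le N/\Delta_*$ and $\sum_{t\ge0}(1+\eta)^{-t}\le17H/\Delta_*$. So the right side of (10) is at most
$$386\,r_{\max}\frac{H^2}{\Delta_*^3}\ln\Big(\frac{64H}{\Delta_*}\Big)\frac{\sqrt m}N+\frac{106\,r_{\max}H^2}{\Delta_*^2\,T},$$
which proves (3). ∎

### 5.4. Proof of Lemma 1

We first treat the winning focus set. For $u=0,\dots,t$, define
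$$x_u=x(1+\eta)^u,\qquad j_u=(j^*-\lceil x_u\rceil)^+,\qquad E_u=\{B_{t-u}(j_u)\le M\}.$$
Here $u$ counts time backward from $t$, so $j_u$ is a deterministic schedule along which the focus set expands. Since $x_t\ge J$, we have $j_t=0$, and $E_t$ always holds. Thus
$$\mathbb P(E_0^c)\le\sum_{u=0}^{t-1}\mathbb P(G_u),\qquad G_u=E_u^c\cap E_{u+1}\cap\dots\cap E_t.$$

Fix $u$ with $j_u>0$, since otherwise $G_u$ is empty. The bounds on the increments of $D$ give
$$\Delta_*x_u\le M-D(j_u)\le x_u+2.\tag{11}$$
Put $t'=t-u$, $k_i=k_i(j_u)$, and $I=\{i:0<k_i<K_i\}$. An arm outside $I$ contributes the same constant, $0$ or $1$, to $B_{t'}(j_u)$ and to $D(j_u)$.

**Step 1: Few arms have had a bid added recently.** For $i\in I$, let $n_i$ be the largest $n\le t'$ with $k_i(j_{u+n})=k_i$. This number is deterministic. Because $k_i(j_t)=0$, we have $n_i<t'$, and arm $i$ owns a bid with rank in $(j_{u+n_i+1},\,j_{u+n_i}]$. Hence at most $j_{u+n}-j_{u+n+1}\le\eta x_{u+n}+1$ arms have $n_i=n$.

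Since $(1+\eta)^H\le8/7$,
$$\sum_{n\ge0}\varepsilon_n(1+\eta)^n\le H\sum_{q\ge0}2^{-q}(8/7)^{q+1}=\frac{8H}3.$$
Using also $\sum_n\varepsilon_n=2H$ and $x_u\ge32H/\Delta_*$, we obtain
$$\sum_{i\in I}\varepsilon_{n_i}\le\frac{8H}3\eta x_u+2H\le\frac{\Delta_*x_u}2.\tag{12}$$

**Step 2: Demand exceeds equilibrium only through transients and noise.** Write $V_{i,n}$ for the function $V_n^{k_i}$ of arm $i$. For $i\in I$ and $1\le n\le n_i$, let
$$\xi_{i,n}=V_{i,n-1}\big(Z_{t'-n+1}(i)\big)-Q_iV_{i,n-1}\big(Z_{t'-n}(i),A_{t'-n}(i)\big).$$
For these $n$ we have $k_i(j_{u+n})=k_i$. So on $E_{u+n}$, (7) gives $A_{t'-n}(i)\ge\sigma_{i,k_i}(Z_{t'-n}(i))$, and then (5) gives
$$V_{i,n-1}\big(Z_{t'-n+1}(i)\big)\le V_{i,n}\big(Z_{t'-n}(i)\big)+\xi_{i,n}.$$
Sum over $n$ and apply (6). On $G_u$,
$$\sigma_{i,k_i}(Z_{t'}(i))\le d_{i,k_i}+\varepsilon_{n_i}+\sum_{n=1}^{n_i}\xi_{i,n}.$$
On $G_u$ we also have $B_{t'}(j_u)>M$. Summing over $i\in I$ and using (11) and (12), we find
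$$G_u\subseteq\Big\{\sum_{i\in I}\sum_{n=1}^{n_i}\xi_{i,n}>\frac{\Delta_*x_u}2\Big\}.$$
In particular, $G_u$ is empty if $I$ is empty.

**Step 3: Concentration.** Order the $\xi_{i,n}$ by time and then by ID. The arms move independently given the past, so these variables form a martingale difference sequence. By (6), $\xi_{i,n}$ lies in a predictable interval of length $2\varepsilon_{n-1}$. The squared lengths sum to at most $16H|I|/3$. The Azuma–Hoeffding inequality yields
$$\mathbb P(G_u)\le\exp\Big(-\frac{3\Delta_*^2x_u^2}{32H|I|}\Big).$$
Each $i\in I$ has $d_{i,k_i}\in[\Delta_*,1-\Delta_*]$. By (11) and $x_u\ge\max\{2,\sqrt m\}$,
$$\Delta_*|I|\le\min\{D(j_u),\,N-D(j_u)\}\le m+x_u+2\le3\sqrt m\,x_u.$$
Therefore $\mathbb P(G_u)\le e^{-x_u/\omega}\le e^{-x/\omega}e^{-\eta u}$. Summing over $u$ gives $\mathbb P(E_0^c)\le(2/\eta)e^{-x/\omega}$. On $E_0$ we have $B_t(j^*)\le M+\lceil x\rceil$.

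**Step 4: The losing focus set.** Now take $j_u=\min\{J,\,j^*+1+\lceil x_u\rceil\}$ and $E_u=\{B_{t-u}(j_u)\ge M\}$. Then $j_t=J$, and $E_u$ is certain whenever $j_u=J$. When $j_u<J$, (11) holds with $D(j_u)-M$ in place of $M-D(j_u)$.

Step 1 applies with $k_i(j_t)=K_i$ and the rank intervals $(j_{u+n},\,j_{u+n+1}]$. In Step 2, use $U$ and the second line of (7) to get
$$\sigma_{i,k_i}(Z_{t'}(i))\ge d_{i,k_i}-\varepsilon_{n_i}+\sum_{n=1}^{n_i}\xi_{i,n}.$$
Step 3 then bounds the lower tail of the martingale in the same way. Hence $B_t(j^*)\ge M-1-\lceil x\rceil$, except with probability at most $(2/\eta)e^{-x/\omega}$. Adding the two failure probabilities completes the proof. ∎

## 6. Proof of Theorem 1 (Optimality gap of the sticky index policy)

### 6.1. Lemmas verifying Conditions 1 and 2; proof of Theorem 1

**Lemma 2.** *The sticky index satisfies Condition 1 for every $H\ge25KL$.*

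**Lemma 3.** *The sticky index satisfies Condition 2 for every $H\ge25KL$.*

*Proof of Theorem 1.* Every arm has $K_i\le1/\Delta_*$ and $L_i\le9\tau_*/\Delta_*$. Both lemmas therefore apply with $H=\lceil225\tau_*/\Delta_*^2\rceil$, and Theorem 4 gives the result. ∎

Both lemmas concern a single arm. We arrange its modes from left to right as
$$\mathsf F_0,\ \mathsf W_1,\ \mathsf F_1,\ \dots,\ \mathsf W_K,\ \mathsf F_K,$$
where $\mathsf W_j$ collects the modes $\mathsf W_j(\ell)$. In one step the mode moves by at most one position. It can move right only under action $1$, and left only under action $0$. We have $\sigma_k=1$ to the left of $\mathsf F_k$, $\sigma_k=\pi_k$ on $\mathsf F_k$, and $\sigma_k=0$ to the right of $\mathsf F_k$.

### 6.2. Proof of Lemma 2

Under $Q_k$, the mode moves only toward $\mathsf F_k$. Once there, it stays, and the arm follows $\pi_k$. So the stationary distribution of $\pi_k$, placed on mode $\mathsf F_k$, is stationary for $Q_k$ and has the required means.

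The expected stay in any $\mathsf W_j$ is at most $2L$. In $\mathsf F_j$ with $j\ne k$, the arm follows $\pi_j$ until its state enters a set $\Gamma$, and it leaves $\mathsf F_j$ one step later. Here $\Gamma=\{\pi_j=0\}$ if $j<k$, and $\Gamma=\{\pi_j=1\}$ if $j>k$. In both cases $\Gamma$ has stationary probability $p\ge\Delta$ under $\pi_j$.

By (2), the function $f=\sum_{n\ge0}(P_{\pi_j}^n\mathbf 1_\Gamma-p)$ has span at most $2\tau$. It satisfies $P_{\pi_j}f-f=p$ outside $\Gamma$. By optional stopping, the expected time to hit $\Gamma$ is at most $2\tau/p$. The expected stay in $\mathsf F_j$ is thus at most $1+2\tau/\Delta\le L$.

The expected time to reach $\mathsf F_k$ is therefore at most $3KL$. By Markov's inequality, the arm is in $\mathsf F_k$ at time $24KL$ with probability at least $7/8$. In that case, $3\tau\le KL$ further steps bring its conditional law within $1/8$ of stationarity. Every row of $Q_k^H$ is then within $1/4$ of the stationary distribution, so any two rows are within $1/2$. ∎

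### 6.3. Proof of Lemma 3

Exchanging the names of the two actions maps $d_k$ to $1-d_{K-k}$, $\mathsf F_k$ to $\mathsf F_{K-k}$, and $\mathsf W_k$ to $\mathsf W_{K+1-k}$. It preserves $\tau$, $\Delta$, and Algorithm 1, and it turns $1-U_n^k$ into $V_n^{K-k}$. So it suffices to bound $V_n^k$.

For $k\in\{0,K\}$ we have $V_n^k\equiv d_k$. Fix $0<k<K$, and write
$$V_n=V_n^k,\qquad d=d_k\ge\Delta,\qquad\delta=1/L,\qquad e_n=2^{-\lfloor n/\tau\rfloor}.$$
We show that the adversary never gains by activating an arm in $\mathsf F_k$ that wants to be passive.

**Step 1: The demand of a waiting arm recovers from below.** Let $w_n=0$ for $n\le0$, and
$$w_{n+1}=(1-\delta)w_n+\delta(d+e_n),\qquad n\ge0.$$
Since $\delta\le\Delta/(8\tau)$, we have $(1-\delta)^\tau\ge7/8$. Solving the recursion gives, for $n\ge0$,
$$\frac{d-w_n}{(1-\delta)^n}=d-\delta\sum_{l=0}^{n-1}\frac{e_l}{(1-\delta)^{l+1}}\ge d-\delta\tau\sum_{q\ge0}2^{-q}\Big(\frac87\Big)^{q+1}=d-\frac{8\delta\tau}3\ge\frac{2\Delta}3.$$
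Hence $d-w_n\ge\frac23\Delta\,2^{-n/\tau}$. On the other hand,
$$e_{n+L+1}\le2\cdot2^{-8/\Delta}\,2^{-n/\tau}\le\tfrac14\Delta\,2^{-n/\tau}.$$
So $w_n\le d-e_{n+L+1}$ for all $n\ge0$. It follows that
$$w_n\le d\qquad\text{and}\qquad w_{n-L}\le(d-e_{n+1})^+\qquad\text{for all }n\ge0.\tag{13}$$

**Step 2: Solving the adversary's problem.** We prove three claims together by induction on $n$:

1. $V_n=Q_k^n\sigma_k$ on $\mathsf F_k$ and on all modes to its left.
2. $V_n\le w_{n-\ell}$ on $\mathsf W_{k+1}(\ell)$, for $0\le\ell\le L$.
3. $V_n\le d$ on all modes to the right of $\mathsf F_k$.

They hold at $n=0$. Assume them for $n$. Note that $Q_k^n\sigma_k(s,\mathsf F_k)=P_{\pi_k}^n\pi_k(s)$, which by (2) is within $e_n$ of $d$.

*Claim 2.* For $\ell\ge1$, the next mode is $\mathsf W_{k+1}(\ell-1)$, so $V_{n+1}\le w_{n+1-\ell}$. For $\ell=0$, the mode stays with probability $1-\delta$. Otherwise it becomes $\mathsf F_k$, where $V_n\le d+e_n$ by Claim 1, or $\mathsf F_{k+1}$, where $V_n\le d$ by Claim 3. Thus $V_{n+1}\le(1-\delta)w_n+\delta(d+e_n)=w_{n+1}$.

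*Claim 3.* On $\mathsf W_{k+1}(0)$, use the bound just proved and (13). From every other mode to the right of $\mathsf F_k$, all successors lie to the right of $\mathsf F_k$, so the induction hypothesis applies.

*Claim 1.* On the modes in question, the action $\sigma_k(z)$ keeps the arm within these modes. Its value is therefore $Q_k^{n+1}\sigma_k(z)$. The adversary has another choice only at $z=(s,\mathsf F_k)$ with $\pi_k(s)=0$. There, action $0$ has value $P_{\pi_k}^{n+1}\pi_k(s)\ge(d-e_{n+1})^+$. Action $1$ leads to $\mathsf W_{k+1}(L)$ and has value at most $w_{n-L}$. By (13), action $0$ attains the maximum.

This completes the induction. Lemma 2 and (2) give $Q_k^n\sigma_k\le d+\varepsilon_n$. Claims 1 and 3 now show that $V_n\le d+\varepsilon_n$ everywhere. ∎

## 7. Proof of Theorem 2 (Memory is necessary)

**The arm.** The states are $1,2,3,4$, and $r(s,a)=b_sa$ with $b=(6,2,-2,0)$. With probability $1/4$, the next state is uniform. Otherwise it is $\psi(s,a)$, where $\psi(1,0)=2$, $\psi(1,1)=3$, and $\psi(s,a)=s$ for $s\ne1$. All transition probabilities are at least $1/16$, so Assumption 1 holds.

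**Step 1: The two budgets call for opposite priorities.** For $\lambda\in\{1,-1\}$, let $h(s)=4(b_s-\lambda)^+$ for $s\ne1$, and define
$$q(s,a)=(b_s-\lambda)a+\tfrac34h(\psi(s,a)),\qquad h(1)=\max_aq(1,a).$$
Then $h(s)=\max_aq(s,a)$ for every $s$. With $g=\frac1{16}\sum_sh(s)$,
$$r(s,a)-\lambda a+Ph(s,a)-h(s)=g-\big(h(s)-q(s,a)\big).\tag{14}$$
For $s=1,2,3,4$, the differences $q(s,1)-q(s,0)$ are $2\lambda$, $2-\lambda$, $-2-\lambda$, and $-\lambda$. Each has absolute value at least $1$. Call the action with the smaller value of $q$ an *error*. The error-free policies are as follows.

| $\lambda$ | Active states | Stationary distribution | Activation frequency $\alpha$ |
|---|---|---|---|
| $1$ | $\{1,2\}$ | $(1,4,7,4)/16$ | $5/16$ |
| $-1$ | $\{2,4\}$ | $(1,7,4,4)/16$ | $11/16$ |

At budget $\alpha N$, the error-free policy is feasible for the relaxation, so (14) gives $R^{\rm rel}\ge g+\lambda\alpha$. Averaging (14) along any feasible $N$-armed policy now gives
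$$R^{\rm rel}-R^-\ge\limsup_{T\to\infty}\frac1{NT}\sum_{t=0}^{T-1}\mathbb E[\text{number of errors at time }t].\tag{15}$$

**Step 2: Every order makes many errors at one of the budgets.** Fix $t\ge1$, and condition on the orders and on the history before time $t$. Use the order at time $t$ to split the $2N$ pairs $(i,1)$ and $(i,4)$ into an upper half and a lower half. If the upper half contains $p$ pairs with state $4$, then the lower half contains $p$ pairs with state $1$. Let $X$ and $Y$ count the pairs $(i,s)$ in these two groups for which $S_t(i)=s$.

Either all the arms counted by $X$ are active, or all those counted by $Y$ are passive. At budget $5N/16$ there are therefore at least $\min\{X,Y\}$ errors. Each of $X$ and $Y$ is a sum of $p$ conditionally independent indicators with means at least $1/16$, and has variance at most $N/4$. Thus, conditionally,
$$\mathbb E\min\{X,Y\}\ge\frac p{16}-\mathbb E(\mathbb EX-X)^+-\mathbb E(\mathbb EY-Y)^+\ge\frac p{16}-\frac{\sqrt N}2.$$

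At budget $11N/16$, apply the same argument to the $N-p$ upper pairs with state $1$ and the $N-p$ lower pairs with state $4$. This gives at least $(N-p)/16-\sqrt N/2$ expected errors.

The law of $p$ does not depend on the budget. So the two left sides of (15) sum to at least $1/16-1/\sqrt N$, and one of them is at least half of this. Finally, Theorem 1 gives $R^*\ge R^{\rm rel}-C/\sqrt N$ at both budgets. ∎

## 8. Conclusion and discussions

The conclusion of Whittle's conjecture holds for an index with finite memory, with no need for indexability or a global attractor. The analysis replaces the global stability of a nonlinear system by two conditions that each arm satisfies separately. This is why arms of different types can be combined freely.

The result is theoretical. The waits are long, the constants are not optimized, and we make no claim about performance at small $N$. Three questions remain open. Can one robust index keep our guarantee and also match the exponential rates of [3] where those hold? Can the fixed tie-breaking order be replaced by fresh random tie-breaking? Is there a no-overshoot condition for several resources, where bids are no longer totally ordered?

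## Appendix A. Proof of Theorem 3 (Continuous time)

Below, $c$ denotes constants that depend only on the quantities listed in Theorem 3. Uniformization does not change the stationary state-action distributions, so $R^*\le R^{\rm rel}$ and (8) still hold. Lemmas 2 and 3 apply to the kernels $Q_i$, and the augmented arm has generator $\Lambda_i(Q_i-I)$.

Apply Dynkin's formula to $h_i/\Lambda_i$ and use (9). As in (10),
$$R^{\rm rel}-R^-\le\frac{2r_{\max}}N+\frac{6r_{\max}H}N\limsup_{t\to\infty}\mathbb E|B_t(j^*)-M|.$$
It remains to bound the limit superior by $c\sqrt N$.

**Step 1: Continuous-time envelopes.** For one arm, one level $k$, and $\theta\ge0$, put
$$v_\theta=\sum_{n\ge0}e^{-\Lambda\theta}\frac{(\Lambda\theta)^n}{n!}\,(V_n^k-d_k).$$
Its derivative $v'_\theta$ in $\theta$ is the same Poisson average of $\Lambda(V_{n+1}^k-V_n^k)$. Let $\gamma=(1-2^{-1/H})\min_i\Lambda_i$. By (6) and $\varepsilon_n\le2\cdot2^{-n/H}$,
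$$\|v_\theta\|_\infty\le2e^{-\gamma\theta},\qquad\|v'_\theta\|_\infty\le4\Lambda e^{-\gamma\theta}.$$
By (5),
$$\Lambda\big(Qv_\theta(z,a)-v_\theta(z)\big)\le v'_\theta(z)\qquad\text{whenever }a\ge\sigma_k(z).\tag{16}$$

**Step 2: The schedule.** Choose a small constant $\eta>0$ and a large constant $x_{\min}$ such that
$$2\sum_{n\ge0}e^{-\gamma n}\big(\eta x(1+\eta)^n+1\big)\le\frac{\Delta_*x}2\qquad\text{for all }x\ge x_{\min}.\tag{17}$$
Let $\bar u=\lfloor t\rfloor-1$, with $t\ge2$ so large that $x_{\min}(1+\eta)^{\bar u}\ge J$. For $x\ge x_{\min}$ and $0\le u\le\bar u$, let $x_u=x(1+\eta)^u$, $j_u=(j^*-\lceil x_u\rceil)^+$, and
$$E_u=\{B_\theta(j_u)\le M\text{ for all }\theta\in[t-u-1,\,t-u]\}.$$
The event $E_{\bar u}$ is certain. Let $G_u=E_u^c\cap E_{u+1}\cap\dots\cap E_{\bar u}$.

Fix $u$ with $j_u>0$, and define $k_i$, $I$, and $n_i<\bar u-u$ as in Section 5.4. Set $\theta_0=t-u-1$ and $t_i=\theta_0-n_i\ge0$. Let $v^i$ be the envelope of arm $i$ at level $k_i$.

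Let $Y^{i,z}$ be the martingale in the Dynkin decomposition of $\mathbf 1\{Z_\theta(i)=z\}$. It has finite variation, so for $f\in\{v,v'\}$ and $\theta\ge\theta_0$ we may define, path by path,
$$X^f(\theta)=\sum_{i\in I}\sum_z\int_{(t_i,\theta]}f^i_{\theta-\zeta}(z)\,dY^{i,z}_\zeta.$$

On $G_u$, let $\theta$ be the first time in $[\theta_0,\theta_0+1]$ with $B_\theta(j_u)>M$. By (7), $A_\zeta(i)\ge\sigma_{i,k_i}(Z_\zeta(i))$ for all $\zeta\in[t_i,\theta)$. Apply pathwise integration by parts to $\zeta\mapsto v^i_{\theta-\zeta}(Z_\zeta(i))$. By (16), its drift term is nonpositive. Summing over $i\in I$ and using (11) gives
$$\Delta_*x_u<B_\theta(j_u)-D(j_u)\le\sum_{i\in I}2e^{-\gamma n_i}+X^v(\theta)\le\frac{\Delta_*x_u}2+X^v(\theta).\tag{18}$$
The last inequality uses (17) and the fact that at most $\eta x_{u+n}+1$ arms have $n_i=n$.

**Step 3: Bounding the noise.** Different arms almost surely never jump together, and arm $i$ jumps at rate at most $\Lambda_i$. For deterministic $\theta$ and $f\in\{v,v'\}$, the martingale isometry therefore gives
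$$\mathbb E\,X^f(\theta)^2\le\sum_{i\in I}4\Lambda_i\int_0^\infty\|f^i_\zeta\|_\infty^2\,d\zeta\le cN.$$
By Fubini's theorem,
$$X^v(\theta)=X^v(\theta_0)+\sum_{i\in I}\sum_zv^i_0(z)\big(Y^{i,z}_\theta-Y^{i,z}_{\theta_0}\big)+\int_{\theta_0}^\theta X^{v'}(\zeta)\,d\zeta.$$
The middle term is a martingale whose second moment at $\theta_0+1$ is at most $cN$. Doob's $L^2$ inequality for that term and the Cauchy–Schwarz inequality for the last term give
$$\mathbb E\sup_{\theta\in[\theta_0,\theta_0+1]}X^v(\theta)^2\le cN.$$

By (18), $\mathbb P(G_u)\le cN/x_u^2$. Summing over $u$ gives $\mathbb P(B_t(j^*)>M+\lceil x\rceil)\le cN/x^2$. The losing focus set is handled with $U$ in place of $V$, exactly as in Step 4 of Section 5.4. Hence
$$\mathbb P\big(|B_t(j^*)-M|>x+2\big)\le cN/x^2$$
for all $x\ge x_{\min}$ and all large $t$. Integrating from $\max\{x_{\min},\sqrt N\}$ gives $\mathbb E|B_t(j^*)-M|\le c\sqrt N$. ∎
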